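# The Least Distorted Kernel for Hierarchical Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how little a standard kernel must be changed to accommodate an input that can be inactive. With the inactive state $\omega$ length scales from the active ones, the best Euclidean embedding changes the kernel by $\Theta(\omega^{-2})$. The best positive semi-definite kernel changes it by a doubly exponentially small amount, for which we prove sharp asymptotics.

## 1 Introduction

In a hierarchical parameter space, a dimension is active only for certain values of its ancestors. Hutter and Osborne (2013) give each dimension its own kernel, which sees either the value of that dimension or the fact that it is inactive. Fix a bounded real dimension and measure all distances in length scales. Write $T=[-L/2,L/2]$ for its active values and $*$ for its inactive state. Their *arc kernel* embeds
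$$*\mapsto (0,0),\qquad x\mapsto\omega\bigl(\sin(\pi\rho x/L),\cos(\pi\rho x/L)\bigr),$$
and applies a radial covariance function $\kappa$ to the embedded points. Their two examples are the exponentiated quadratic $\kappa(t)=e^{-t^2/2}$ and the rational quadratic $\kappa(t)=(1+t^2/2\alpha)^{-\alpha}$.

The arc gives $*$ the same correlation $c=\kappa(\omega)$ with every active value. In exchange, two active values no longer have the covariance $K(x,x')=\kappa(|x-x'|)$ that they would have without the hierarchy. We ask how much of this distortion is necessary.

**Definition 1.** For $0<c<1$, a kernel $k$ on $T\cup\{*\}$ is *$c$-admissible* if it is positive semi-definite, $k(*,*)=1$, and $k(*,x)=c$ for all $x\in T$. Its *error* is $\sup_{x,x'\in T}|k(x,x')-K(x,x')|$. The infimum of the errors of $c$-admissible kernels is $E(c)$.

For the exponentiated quadratic, with $L$ fixed and $\omega\to\infty$, the comparison is as follows.

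| Kernel | Error |
|---|---|
| Arc kernel, and the best embedding in any dimension (Proposition 3) | $\Theta(\omega^{-2})$ |
| Shared constant plus a branch term, $c^2+(1-c^2)K$ | $\Theta(e^{-\omega^2})$ |
| Best admissible kernel (Proposition 5) | $\exp\bigl(-(\pi+o(1))\,\omega^2e^{2\omega^2}\bigr)$ |

The gap appears at ordinary parameter values. For $\omega=L=1$, every embedding has error above $0.005$, while an explicit admissible kernel has error at most $10^{-13}$. We also find the sharp exponents for the rational quadratic with $\alpha>1/2$, and for several dimensions that are activated together.

The middle row is the additive construction in the style of Ma and Blaschko (2020). Swersky et al. (2014) also require the covariance with $*$ to be constant, and Saves et al. (2025) survey later kernels. Zaefferer and Horn (2018) keep $K$ and $c$ unchanged and accept indefiniteness; they call the result the *Ico kernel*. For the exponentiated quadratic, zero error is impossible because the reproducing kernel Hilbert space contains no nonzero constant (Steinwart, Hush and Scovel, 2006). Dette and Zhigljavsky (2021) extend that fact to many kernels, and quantify the cost of matching a constant to a given order at one point. Karvonen (2022) uses Chebyshev polynomials to find the scale $(L/4)^n/\sqrt{n!}$, up to subexponential factors, for worst-case approximation from $n$ samples. That scale reappears below. We know of no earlier work that determines the size of $E(c)$.

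We first reduce the search over kernels to a search over functions. Let $\mathcal H$, with norm $\|\cdot\|$, be the reproducing kernel Hilbert space of $K$ on the whole line, and let $\|\cdot\|_T$ be the supremum norm on $T$. Define
$$S(\varepsilon)=\min_{f\in\mathcal H}\Bigl(\|f\|^2+\varepsilon^{-1}\|1-f\|_T^2\Bigr).$$
The minimum exists because the objective is convex, continuous and coercive. This is a $K$-functional, of the kind that Smale and Zhou (2003) use in learning theory. The next proposition and its proof apply equally when $T$ is a cube in $\mathbb R^d$.

**Proposition 2.** *For $\varepsilon>0$, a $c$-admissible kernel with error at most $\varepsilon$ exists if and only if $S(\varepsilon)\le c^{-2}$.*

*Proof.* For a finitely supported signed measure $\nu$ on $T$, write $\nu(f)=\int f\,d\nu$ and $k(\nu,\nu)=\iint k\,d\nu\,d\nu$. By the Schur complement, a symmetric $k$ with the prescribed values at $*$ is admissible exactly when
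$$c^2\nu(1)^2\le k(\nu,\nu)\quad\text{for all }\nu.\tag{1}$$

Suppose $S(\varepsilon)\le c^{-2}$. Let $f$ be the minimizer, $h=1-f$ and $\Delta=\|h\|_T$. Put $k(x,x')=K(x,x')+\varepsilon h(x)h(x')/\Delta^2$, omitting the last term if $\Delta=0$. The error is at most $\varepsilon$. Since $\nu(f)^2\le\|f\|^2K(\nu,\nu)$, Cauchy–Schwarz gives
$$\nu(1)^2=(\nu(f)+\nu(h))^2\le(\|f\|^2+\Delta^2/\varepsilon)\,k(\nu,\nu),$$
which implies (1).

Conversely, an admissible kernel with error at most $\varepsilon$ gives
$$c^2\nu(1)^2\le K(\nu,\nu)+\varepsilon\|\nu\|_1^2.\tag{2}$$
Give $\mathcal H\oplus\ell^1(T)$ the norm $(\|u\|^2+\varepsilon\|\nu\|_1^2)^{1/2}$. On the subspace of pairs $(\int K(\cdot,x)\,d\nu(x),\nu)$, the functional $\nu(1)$ has norm at most $1/c$. Hahn–Banach extends it to a pair $(f,h)\in\mathcal H\oplus\ell^\infty(T)$ with $\|f\|^2+\|h\|_T^2/\varepsilon\le c^{-2}$. Testing on point masses shows that $f+h=1$ on $T$. ∎

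Our lower bounds on $E(c)$ do not depend on keeping the entries at $*$ exact. If these may also change by $\varepsilon$, the inequality $\nu(k(*,\cdot))^2\le k(*,*)k(\nu,\nu)$ gives (2) with $c/(\sqrt{1+\varepsilon}+\sqrt\varepsilon)$ in place of $c$. This affects none of the asymptotics of $E(c)$ below. They therefore also give the uniform distance from the Ico kernel to the cone of all positive semi-definite kernels.

## 2 Bounded Real Dimensions

We begin by showing that a better embedding gains at most a constant factor over the arc.

**Proposition 3.** *Let $\kappa$ be exponentiated or rational quadratic, and fix $0<t\le L/2$. Let $\Phi$ map $T\cup\{*\}$ into a Hilbert space, with $\|\Phi(x)-\Phi(*)\|=\omega$ for all $x\in T$. As $\omega\to\infty$, the kernel $\kappa(\|\Phi(x)-\Phi(x')\|)$ has error at least*
$$\frac{1+o(1)}{\omega^2}\cdot\frac{t^3/4}{2/|\kappa'(t)|+1/|\kappa'(2t)|}.$$
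*The arc kernel with $\rho=L/(\pi\omega)$ has error $O(\omega^{-2})$.*

*Proof.* Suppose the error is at most $\varepsilon$; we may assume $\varepsilon=O(\omega^{-2})$. The chords from $\Phi(0)$ to $\Phi(\pm t)$ have length at most $\ell=\kappa^{-1}(\kappa(t)-\varepsilon)$. Each subtends an angle of at most $2\arcsin(\ell/2\omega)$ at $\Phi(*)$. When $\ell\le\sqrt2\,\omega$, the triangle inequality for angles bounds the chord from $\Phi(-t)$ to $\Phi(t)$, and gives
$$\kappa(2t)+\varepsilon\ \ge\ \kappa\Bigl(2\ell\sqrt{1-\ell^2/4\omega^2}\Bigr).\tag{3}$$
The argument on the right is $2t+2\varepsilon/|\kappa'(t)|-t^3/4\omega^2+o(\omega^{-2})$. Expanding $\kappa$ at $2t$ proves the lower bound.

The arc replaces a distance $r\le L$ by $2\omega\sin(r/2\omega)$, which differs from $r$ by at most $L^3/24\omega^2$. Since $\kappa$ is Lipschitz, the upper bound follows. ∎

For the exponentiated quadratic with $\omega=L=1$, take $t=1/2$ and $\varepsilon=0.005$. Then $\ell^2<0.2614$, so the right side of (3) exceeds $0.613$, while the left side is below $0.612$. Every embedding thus has error above $0.005$.

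We now leave embeddings behind. Until Proposition 6, $\kappa$ is the exponentiated quadratic, so $c=e^{-\omega^2/2}$. The functions $e^{-x^2/2}x^n/\sqrt{n!}$, $n\ge0$, form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel, 2006). Pointwise,
$$1=e^{-x^2/2}\sum_{j\ge0}\beta_j\frac{x^{2j}}{\sqrt{(2j)!}},\qquad \beta_j=2^{-j}\binom{2j}{j}^{1/2}.$$
Induction and Stirling's formula give
$$s_m:=\sum_{j<m}\beta_j^2=2m\beta_m^2,\qquad \beta_m^4=\frac1{\pi m}\Bigl(1-\frac1{4m}+O(m^{-2})\Bigr).\tag{4}$$

Consider the kernel
$$k_\varepsilon(x,x')=\begin{cases}1&\text{if both inputs are inactive,}\\ c&\text{if exactly one is inactive,}\\ (1-\varepsilon)e^{-(x-x')^2/2}+\varepsilon e^{-|x-x'|}&\text{if both are active.}\end{cases}$$
Its error is at most $\varepsilon$. Like the arc kernel, it has unit variance, and on active inputs it is a decreasing function of $|x-x'|$.

**Proposition 4.** *Let $m\ge1$, $0<\varepsilon<1$ and $R_m=(1+L+3m/L)(L^2/8)^{2m}/(m!)^2$. If*
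$$\frac{s_m}{1-\varepsilon}+\frac{R_m}{\varepsilon}\le c^{-2},$$
*then $k_\varepsilon$ is positive semi-definite.*

*Proof.* Let $f=e^{-x^2/2}\sum_{j<m}(x^2/2)^j/j!$ and $h=1-f$. Then $\|f\|^2=s_m$, $h(0)=0$, and $h'=xe^{-x^2/2}(x^2/2)^{m-1}/(m-1)!$. Hence
$$|h'|\le\frac{2m|x|^{2m-1}}{2^mm!},\qquad |h|\le\frac{x^{2m}}{2^mm!}.$$
The squared norm of $h$ in the reproducing kernel Hilbert space of $e^{-|x-x'|}$ on $T$ is
$$\tfrac12\int_T(h^2+h'^2)+\tfrac12h(-L/2)^2+\tfrac12h(L/2)^2\le R_m.$$
As in Proposition 2, Cauchy–Schwarz gives $\nu(1)^2\le(s_m/(1-\varepsilon)+R_m/\varepsilon)\,k_\varepsilon(\nu,\nu)$, so (1) holds. ∎

For $\omega=L=1$ we have $c^{-2}=e$, $s_6=693/256<e-0.011$ and $R_6<6\cdot10^{-16}$. Thus $\varepsilon=10^{-13}$ suffices.

As $c\to0$, take the largest $m$ with $s_{m+1}\le c^{-2}$, and put $\varepsilon=2R_m/\beta_m^2$. The condition then holds for small $c$. Moreover $m\sim\pi/4c^4$ and $\log(1/\varepsilon)\sim2\pi c^{-4}\log(1/c)$.

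These kernels can replace the arcs in a sum or product over any hierarchy, with the categorical kernels left as they are. All values lie in $[0,1]$, so the errors at most add.

Our main result shows that the exponent just obtained is the best possible, and locates the optimum much more precisely.

**Proposition 5.** *Fix $L>0$ and put*
$$\varepsilon_j=4e^{-L^2/8}\,\frac{(L/4)^{4j}}{(2j)!},\qquad \Lambda(c)=\frac{\pi}{4c^4}+\frac14-\frac{L^2}{8}.$$
*As $c\to0$,*
$$\sum_{j\ge0}\frac{\varepsilon_j}{\varepsilon_j+E(c)}=\Lambda(c)+o(1)\qquad\text{and}\qquad\log\frac1{E(c)}\sim\frac{2\pi}{c^4}\log\frac1c.\tag{5}$$
*If $\Lambda(c)=m+\theta$, where $m$ is an integer and $\theta$ stays in a compact subset of $(0,1)$, then*
$$E(c)=(1+o(1))\;\frac{1-\theta}{\theta}\;4e^{-L^2/8}\,\frac{(L/4)^{4m}}{(2m)!}.\tag{6}$$

*Proof.* Fix $\theta\in(0,1)$ and put $\varepsilon_{m,\theta}=\varepsilon_m(1-\theta)/\theta$. Proposition 8 in the appendix shows that, as $m\to\infty$,
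$$S(\varepsilon_{m,\theta})=\beta_m^2\bigl(2m+\theta+L^2/8+o(1)\bigr).$$
Squaring and using (4),
$$\frac\pi4S(\varepsilon_{m,\theta})^2+\frac14-\frac{L^2}8=m+\theta+o(1).$$
By Proposition 2, for each $\eta>0$ and all large $m$,
$$\Lambda(c)\ge m+\theta+\eta\ \Rightarrow\ E(c)\le\varepsilon_{m,\theta},\qquad \Lambda(c)\le m+\theta-\eta\ \Rightarrow\ E(c)\ge\varepsilon_{m,\theta}.$$
Letting $\theta$ range over an arbitrarily fine finite grid proves (6).

The sum $\sum_j\varepsilon_j/(\varepsilon_j+\varepsilon)$ decreases in $\varepsilon$. It equals $m+\theta+o(1)$ at $\varepsilon=\varepsilon_{m,\theta}$, because $\varepsilon_{j+1}/\varepsilon_j\to0$. The same grid therefore gives the first part of (5).

Finally, the choice $\theta=1/2$ gives $\varepsilon_{m+1}\le E(c)\le\varepsilon_{m-1}$ for $m=\lfloor\Lambda(c)\rfloor$ and small $c$. The second part of (5) follows from $\log(1/\varepsilon_m)\sim2m\log m$. ∎

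For the rational quadratic, the optimum falls even faster as a function of $c$.

**Proposition 6.** *Let $\kappa(t)=(1+t^2/2\alpha)^{-\alpha}$ with $\alpha>1/2$, and fix $L>0$. As $c\to0$,*
$$\log\log\frac1{E(c)}\sim\frac{\pi^{3/2}\,\Gamma(\alpha-\frac12)}{2\,\Gamma(\alpha)}\cdot\frac1{c^2}.$$

*Proof.* Put $A=\sqrt{2\alpha}$ and $I=\int_{\mathbb R}\kappa=A\sqrt\pi\,\Gamma(\alpha-\frac12)/\Gamma(\alpha)$. The Fourier transform $\hat\kappa(\xi)$ is a multiple of $|\xi|^{\alpha-1/2}\mathrm K_{\alpha-1/2}(A|\xi|)$, where $\mathrm K$ is the modified Bessel function. So $\hat\kappa$ is positive and continuous, $\hat\kappa\le\hat\kappa(0)=I$, and $\log\hat\kappa(\xi)\sim-A|\xi|$ at infinity. Also $\|f\|^2=\frac1{2\pi}\int|\hat f|^2/\hat\kappa$. By Proposition 2, it suffices to prove
$$S(\varepsilon)\sim\frac{2A}{\pi I}\log\log\frac1\varepsilon\qquad(\varepsilon\to0).$$

*Upper bound.* Fix $B>A$ and let $f_n(x)=1-\tanh^{2n}(\pi x/2B)$. Some $n=\Theta(\log(1/\varepsilon))$ gives $\|1-f_n\|_T^2\le\varepsilon$. From $0\le f_n\le\min(1,4ne^{-\pi|x|/B})$ we get $\int f_n^2\le(2B/\pi)\log n+O(1)$.

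Fix $y\in(A/2,B/2)$. On the lines $\operatorname{Im}x=\pm y$, write $\pi x/2B=u+iv$, so that $\gamma=\cos2v>0$. There
$$|\tanh(u+iv)|^2=\frac{\cosh2u-\gamma}{\cosh2u+\gamma}\le1-\gamma e^{-2|u|},\qquad|\operatorname{sech}(u+iv)|^2\le4e^{-2|u|}.$$
Thus $|f_n'|\le Cne^{-2|u|}\exp(-\gamma ne^{-2|u|}/2)$, whose $L^2$ norm is bounded independently of $n$. Shifting the contour and applying Plancherel gives $\int\xi^2|\hat f_n|^2e^{2y|\xi|}\,d\xi=O(1)$.

Since $2y>A$, the frequencies $|\xi|>\eta$ contribute $O(1)$ to $\|f_n\|^2$ for each fixed $\eta>0$. The others contribute at most $\int f_n^2/\min_{|\xi|\le\eta}\hat\kappa$. Letting $\eta\to0$ and $B\to A$ gives the upper bound.

*Lower bound.* Fix $0<B<B'<A$, and let $f$ attain $S=S(\varepsilon)$. By Fourier inversion and Cauchy–Schwarz, $f$ is analytic and bounded by $C\sqrt S$ on $|\operatorname{Im}z|\le B'/2$. On $T$ we have $|1-f|\le\sqrt{S\varepsilon}$. Let $\mu$ be the harmonic measure of $T$ in this strip slit along $T$, with $\mu=1$ on $T$. The two-constants theorem gives
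$$|1-f(z)|\le C(1+\sqrt S)\,\varepsilon^{\mu(z)/2}.$$

The function $\mu$ is continuous and positive in the open strip. On the half-strips $|\operatorname{Re}z|\ge L$, $|\operatorname{Im}z|\le B/2$, the maximum principle bounds it below by a positive multiple of $e^{-\pi|\operatorname{Re}z|/B}\cos(\pi\operatorname{Im}z/B)$. Hence $\mu(x)\ge\gamma'e^{-\pi|x|/B}$ for all real $x$, for some $\gamma'>0$.

We already know that $S=O(\log\log(1/\varepsilon))$. So for fixed $\eta\in(0,1)$, we have $f\to1$ uniformly on $|x|\le X=(1-\eta)(B/\pi)\log\log(1/\varepsilon)$. Therefore
$$S\ge\|f\|^2\ge I^{-1}\int f^2\ge(2-o(1))X/I.$$
Let $\eta\to0$ and $B\to A$. ∎

## 3 Jointly Active Dimensions

Often a single choice activates $d$ real dimensions at once, as when a layer is added to a neural network. Take $T=[-L/2,L/2]^d$ and $K(x,x')=e^{-|x-x'|^2/2}$ in Definition 1, and write $E_d(c)$ for the least error. In this setting, building the kernel as a product over dimensions carries a cost of its own, however good the factors are.

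**Proposition 7.** *Fix $d$ and $L$. As $c\to0$,*
$$\log\frac1{E_d(c)}\sim\frac8d\,\Gamma\Bigl(1+\frac d2\Bigr)^{2/d}c^{-4/d}\log\frac1c.$$
*In contrast, let $k=\prod_{i=1}^dk_i$, where $k_i$ is a $c_i$-admissible kernel for dimension $i$ with unit variance, and $\prod_ic_i=c$. Then the error $\varepsilon$ of $k$ satisfies*
$$\log\frac1\varepsilon\le\Bigl(\frac{2\pi}d+o(1)\Bigr)c^{-4/d}\log\frac1c.$$

*Proof.* The functions $e^{-|x|^2/2}x^n/\sqrt{n!}$, for multi-indices $n$, are an orthonormal basis of $\mathcal H$. We call coefficients with respect to $x^n/\sqrt{n!}$ *normalized*. Since $\sum_j\beta_j^2z^j=(1-z)^{-1/2}$, the squares of the normalized coefficients of $F=e^{|x|^2/2}$ up to total degree $2m$ sum to
$$N_m=\binom{m+d/2}{m}\sim\frac{m^{d/2}}{\Gamma(1+d/2)}.$$
By Proposition 2, the first claim follows if $S(m^{-2m})\sim N_m$. Fix $\eta\in(0,1)$. The constant $C$ may change from line to line.

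Truncating $F$ at degree $2\lceil(1+\eta)m\rceil$ leaves a remainder of at most $C^mm^{-(1+\eta)m}$ on $T$. So $S(m^{-2m})\le N_{\lceil(1+\eta)m\rceil}+o(1)$.

Conversely, let $e^{-|x|^2/2}G$ attain $S(m^{-2m})$. By the upper bound, the normalized coefficients of $F-G$ are bounded by a polynomial in $m$, and $\|F-G\|_T\le C^mm^{-m}$. As $n!\ge|n|!/d^{|n|}$, the terms of $F-G$ of degree above $2m$ contribute at most $C^mm^{-m}$ on $T$. The remaining polynomial is therefore bounded by $C^mm^{-m}$ on $T$. Expanding it in products of Chebyshev polynomials, whose coefficients grow at most exponentially in the degree, bounds each of its monomial coefficients by $C^mm^{-m}$.

For $|n|\le2(1-\eta)m$ we have $\sqrt{n!}\le(2m)^{(1-\eta)m}$. In this range, the normalized coefficients of $G$ and $F$ thus differ by at most $C^mm^{-\eta m}$. Hence $S(m^{-2m})\ge N_{\lfloor(1-\eta)m\rfloor}-o(1)$. Letting $\eta\to0$ proves the first claim.

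For the second, some $c_i$ is at least $c^{1/d}$. By (1), $E_1$ is nondecreasing. Comparing inputs that differ only in dimension $i$ gives $\varepsilon\ge E_1(c^{1/d})$, and (5) finishes the proof. ∎

The ratio of the two exponents is $(4/\pi)\Gamma(1+d/2)^{2/d}$. It exceeds one for every $d\ge2$, and grows like $2d/(\pi e)$.

## A Proof of the norm asymptotics

**Proposition 8.** *Let $\kappa$ be the exponentiated quadratic and $T=[-L/2,L/2]$. Fix $\theta\in(0,1)$, and put $\varepsilon=\varepsilon_m(1-\theta)/\theta$. As $m\to\infty$,*
$$S(\varepsilon)=\beta_m^2\bigl(2m+\theta+L^2/8+o(1)\bigr).$$

*Proof.* Put $q=L^2/16$ and $\mu_m=\sqrt{\varepsilon_m}=2e^{-q}q^m/\sqrt{(2m)!}$. Constants may depend on $L$ and $\theta$.

Replacing $f$ by its even part increases neither term in the definition of $S$. So we may take $f=e^{-x^2/2}\sum_jg_je_j$, where $e_j=x^{2j}/\sqrt{(2j)!}$ and $\|f\|=\|g\|_2$. Recall that $e^{x^2/2}=\sum_j\beta_je_j$. The ratios $\beta_{j-1}/\beta_j$ lie in $[1,2]$ and tend to $1$.

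**Step 1: a change of basis.** Let $t_n$ be the monic Chebyshev polynomials of $T$. Thus $t_0=1$, and $t_n(x)=2q^{n/2}\cos n\phi$ for $n\ge1$ and $x=2\sqrt q\cos\phi$. Put $\tau_j=t_{2j}/\sqrt{(2j)!}$, and note that
$$\sum_{j>m}\|\tau_j\|_T=O(\mu_m/m).\tag{7}$$
The usual Chebyshev expansions read $e_j=\sum_{r=0}^jW_{j-r,j}\tau_{j-r}$ and $\tau_j=\sum_{r=0}^jV_{j-r,j}e_{j-r}$. Here $W$ and $V$ are mutually inverse upper triangular matrices with unit diagonal, and for $n=2j>0$,
$$W_{j-r,j}=q^r\binom nr\sqrt{\frac{(n-2r)!}{n!}}=\frac{q^r}{r!}\prod_{i=0}^{r-1}\sqrt{\frac{n-i}{n-r-i}},$$
$$V_{j-r,j}=(-q)^r\frac n{n-r}\binom{n-r}r\sqrt{\frac{(n-2r)!}{n!}}.$$
The product is largest at $n=2r$, where it is at most $2^r$. Hence
$$|V_{j-r,j}|\le W_{j-r,j}\le\frac{(2q)^r}{r!},\qquad W_{j-r,j}\to\frac{q^r}{r!},\quad V_{j-r,j}\to\frac{(-q)^r}{r!}\quad(j\to\infty).\tag{8}$$
In particular, $W$, $V$ and their transposes act boundedly on $\ell^\infty$, and $\sum_jg_je_j=\sum_j(Wg)_j\tau_j$ on $T$ for bounded $g$. Dominated convergence gives
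$$(W\beta)_j/\beta_j\to e^q,\qquad(V^{\mathsf T}\beta)_j/\beta_j\to e^{-q}.\tag{9}$$

**Step 2: the weight.** We use the classical Bernstein–Szegő construction of weighted Chebyshev polynomials. Let
$$U=\frac1{\sqrt{(2m)!}}\sum_{r<m}\frac{q^{2r}}{r!}t_{2m-2r}=\frac{2q^m}{\sqrt{(2m)!}}\operatorname{Re}\Bigl(e^{2im\phi}\sum_{r<m}\frac{(qe^{-2i\phi})^r}{r!}\Bigr).$$
Since $e^{-x^2/2}=e^{-q-q\cos2\phi}$, we have, uniformly on $T$,
$$e^{-x^2/2}U=\mu_m\bigl(\cos(2m\phi-q\sin2\phi)+o(1)\bigr).\tag{10}$$
The cosine alternates between $\pm1$ at $2m+1$ points. Every $P=\sum_{j\le m}h_j\tau_j$ therefore satisfies
$$\|e^{-x^2/2}P\|_T\ge(1-o(1))\,\mu_m|h_m|,\tag{11}$$
as otherwise $P-h_mU$, of degree below $2m$, would change sign $2m$ times.

We will also use
$$\sqrt{\frac{(2m-2r)!}{(2m)!}}\le\frac1{m\sqrt{(2r-2)!}}\qquad(1\le r\le m).\tag{12}$$
Together with (8), this shows that the coefficient of $e_{m-r}$ in $U-\tau_m$ is $O(4^{-r}/m)$.

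**Step 3: two truncations of $\beta$.** We now construct a nearly optimal coefficient sequence $g$, and a sequence $p$ that certifies the lower bound. On bounded two-sided sequences, let $Z$ be the shift $(Zy)_i=y_{i-1}$. Let $\chi_i=1$ for $i<0$ and $\chi_i=0$ otherwise. Let $y$ agree with $\chi$, except that $y_0=\theta$. Define
$$\sigma^+=e^{q(Z-1)}y,\qquad\sigma^-=e^{q(1-Z^{-1})}y,\qquad\psi=e^{q(Z-Z^{-1})}y.$$
Each differs from $\chi$ by a sequence that decays faster than any exponential, locally uniformly in $q$. Directly from the exponential series,
$$\sigma^+_i=1\ \ (i<0),\qquad1-\sigma_0^+=e^{-q}(1-\theta),\qquad\sigma_0^-=e^q\theta,\qquad\sigma_i^-=0\ \ (i>0).\tag{13}$$
Since $\partial_q\psi_i=\psi_{i-1}-\psi_{i+1}$, the $q$-derivatives of $\sum_i(\psi_i-\chi_i)$ and $\sum_i(\psi_i^2-\chi_i)$ both telescope to $2$. Thus
$$\sum_i(\psi_i-\chi_i)=\theta+2q,\qquad\sum_i(\psi_i^2-\chi_i)=\theta^2+2q.\tag{14}$$

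For $j\ge0$, set
$$a_j=\sigma^+_{j-m}(W\beta)_j,\qquad z_j=\sigma^-_{j-m}(V^{\mathsf T}\beta)_j,\qquad g=Va,\qquad p=W^{\mathsf T}z.$$
We claim that for both $u=g$ and $u=p$, the numbers $d_i=(u_{m+i}-\chi_i\beta_{m+i})/\beta_m$, $i\ge-m$, satisfy
$$|d_i|\le C4^{-|i|},\qquad d_i\to\psi_i-\chi_i\quad(m\to\infty).\tag{15}$$
Let $(M,\sigma)$ be $(V,\sigma^+)$ or $(W^{\mathsf T},\sigma^-)$, respectively. Then
$$d_i=\sum_{l\ge-m}M_{m+i,m+l}\,\frac{(M^{-1}\beta)_{m+l}}{\beta_m}\,(\sigma_l-\chi_i).$$
The first factor is $O(32^{-|i-l|})$ by (8), and the second is $O(2^{|l|})$ by (9). The third is at most $C32^{-|l|}+|\chi_l-\chi_i|$ in absolute value, and $\chi_l\ne\chi_i$ forces $|i-l|=|i|+|l|$. Each summand is therefore $O(4^{-|i|-|l|})$. This gives the bound in (15). The limit follows from (8), (9) and dominated convergence.

We have $\beta_{m+i}/\beta_m\le2^{|i|}$ and $\beta_{m+i}/\beta_m\to1$. So by (4), (14) and dominated convergence, any $u$ satisfying (15) has
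$$\|u\|_2^2=\beta_m^2\bigl(2m+\theta^2+2q+o(1)\bigr),\qquad\langle\beta,u\rangle=\beta_m^2\bigl(2m+\theta+2q+o(1)\bigr).\tag{16}$$

**Step 4: the upper bound.** On $T$ we have $e^{x^2/2}-\sum_jg_je_j=\sum_jh_j\tau_j$ with $h=W\beta-a$. By (9) and (13), $h_j=0$ for $j<m$, $h_m=(1-\theta+o(1))\beta_m$, and $h_j=O(\beta_m)$ for $j>m$. Take
$$f=e^{-x^2/2}\Bigl(\sum_jg_je_j-h_m(U-\tau_m)\Bigr).$$
By the end of Step 2, the coefficients of $f$ still satisfy (15), so (16) gives its norm. Also $1-f=e^{-x^2/2}(h_mU+\sum_{j>m}h_j\tau_j)$. By (7) and (10), $\|1-f\|_T=(1-\theta+o(1))\beta_m\mu_m$. Therefore
$$S(\varepsilon)/\beta_m^2\le2m+\theta^2+2q+\theta(1-\theta)+o(1)=2m+\theta+2q+o(1).$$

**Step 5: the lower bound.** Let $f$, with coefficients $g'$, attain $S(\varepsilon)$. Define $s\ge0$ by $\|1-f\|_T=s\beta_m\mu_m$. Now put $h=W(\beta-g')$, so that $1-f=e^{-x^2/2}\sum_jh_j\tau_j$.

Step 4 gives $\|g'\|_2=O(\sqrt m\,\beta_m)$, so $h_j=O(\sqrt m\,\beta_m)$ uniformly for $j>m$. By (7), these terms contribute $o(\beta_m\mu_m)$ on $T$. Then (11) gives
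$$|h_m|\le\beta_m\bigl((1+o(1))s+o(1)\bigr).$$
For $j<m$, the formula for the cosine coefficients of $e^{x^2/2}(1-f)$ gives $|h_j|\le Cs\beta_m\mu_m\sqrt{(2j)!}\,q^{-j}$. Since $|z_j|\le C2^{m-j}\beta_m$, (12) yields
$$\sum_{j<m}|h_jz_j|\le\frac{Cs\beta_m^2}m\sum_{r\ge1}\frac{(2/q)^r}{\sqrt{(2r-2)!}}=O(s\beta_m^2/m).$$
By (9) and (13), $z_m=(\theta+o(1))\beta_m$ and $z_j=0$ for $j>m$. Altogether,
$$|\langle\beta-g',p\rangle|=|\langle h,z\rangle|\le\beta_m^2\bigl((\theta+o(1))s+o(1)\bigr).$$
Combining this with (16) and $\|g'\|_2^2\ge2\langle g',p\rangle-\|p\|_2^2$, we obtain
$$\frac{S(\varepsilon)}{\beta_m^2}\ge2m+2\theta-\theta^2+2q-2(\theta+o(1))s+\frac\theta{1-\theta}s^2-o(1).$$
Whatever the value of $s$, the two terms containing it sum to at least $-\theta(1-\theta)-o(1)$. The right side is thus at least $2m+\theta+2q-o(1)$. This matches Step 4, and $2q=L^2/8$. ∎
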